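\documentclass{article}
\usepackage[letterpaper,textwidth=6.5in,textheight=9in,centering]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx,algorithm,algpseudocode}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jc}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\relu}{ReLU}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sampled Reference Tails:\\Near-Optimal Checker Size for Probability Floors at Fixed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned update inside a frozen network can be held to a probability floor by running the frozen network again, or by propagating a cheap and conservative Lipschitz tube. We determine the trade-off between these two options. A checker sees the whole executed pass and an $S$-bit digest of the weights, prepared before the call. Its slack is the amount by which it may overstate the true damage, as a fraction of the tube's charge. Consider tanh tails of width $d$ and fixed depth $k$, with weight matrices and one internal step of norm at most one. For $S\le c_kd^2$, the least worst-case slack of a randomized checker is
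\[
 \min\bigl\{1,\ d^{-1/2}(d^2/S)^{\lceil k/2\rceil/2}\bigr\}
\]
up to powers of $\log d$. Any constant-factor improvement on the tube is therefore available with $\widetilde O(d^{2-1/\lceil k/2\rceil})$ bits and arithmetic operations. The construction extends to residual message passing with smooth activations and steps at every depth, and is sound with probability $1-\delta$. Both randomness and smoothness are needed. Deterministic checkers with $c_kd^2$ bits have slack bounded below by a constant. So do randomized checkers with $d^{2-\eta}$ bits on ReLU tails of depth two, for every fixed $\eta>0$. The randomized lower bounds come from a new one-way communication bound for Forrelation-type products in which the matrices are the hidden input.
\end{abstract}

\section{Introduction}
A probability floor compares the prediction that is served with one that may never have been computed. When a learned update alters the internal states of a frozen network, the \emph{incumbent}, the floor requires every class to keep at least $e^{-H}$ times the probability that the incumbent would have given it. A second rollout decides this exactly. Reference-Tail Trust (RTT; \citealp{rtt}) avoids that rollout by enclosing the incumbent's remaining layers, the \emph{reference tail}, in a tube around the executed trajectory. The saving has a price. Its authors report median ratios of certified to exact cost as high as 4.6, and name this conservatism as an obstacle to early intervention.

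This leaves open the question on which the design rests: does a tight certificate need the whole incumbent, or can a much smaller checker provide one? We measure a checker by the number of bits that it keeps about the weights. It receives the states and pre-activations of the executed pass for free. A tube needs at most linearly many numbers per layer of width $d$, whereas a second rollout needs $d^2$.

For tanh tails of fixed depth $k$ with bounded weights and steps, we find the trade-off up to logarithmic factors. A randomized checker that keeps a fraction $\beta$ of the weights can reduce the tube's worst-case excess by the factor $(d\beta^{\lceil k/2\rceil})^{1/2}$, and no digest of that size does better. The exponent $\lceil k/2\rceil$ arises because two consecutive layers can be sampled at the variance cost of one. The construction covers RTT's diffusion architecture and bounds the exact nonlinear damage. We also identify two settings in which the tube is already optimal up to a constant: deterministic checkers of subquadratic size, and ReLU tails with any polynomial saving in size.

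Earlier work supplies certificates, estimators and hard distributions. Bound propagation and differential verification give deterministic enclosures from the full weights \citep{crown,reludiff}. Randomized differentiation samples Jacobian products and studies how variance accumulates over layers \citep{rad,bakong}. A linearized tail is an alternating product of fixed matrices and input-dependent diagonal gates, which is the form of the Forrelation problem \citep{aa}. The number of \emph{gates} that must be read when the matrices are known has been determined \citep{tal,bansal,ssw,bggs}. A checker is in the opposite position, since it knows every gate and must compress the matrices. For a single matrix, this is close to sketching quadratic forms \citep{quadratic}. To our knowledge, the dependence on depth was not known.

Several ingredients are borrowed. The estimator combines Hadamard flattening \citep{ailon}, entry sampling \citep{achlioptas}, precision sampling \citep{precision} and multilevel telescoping \citep{giles}. Its variance accounting follows \citet{bggs} and \citet{daniely}. The lower bound uses a noisy version of the planted distribution of \citet{tal}, together with his submatrix condition, inside the Fourier method for one-way communication \citep{gkkrw,verbin}. Its overlap estimate is in the spirit of \citet{chakrabarti}. The new steps are the two-layer estimator, its nonlinear correction, and a bound at every Fourier level on what one message reveals about several orthogonal matrices.

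\section{Sampled Reference Tails: Model and Certified Execution}\label{sec:model}
This section defines the certification task and builds the checker. Norms are Euclidean for vectors and spectral for matrices, and $\circ$ is the entrywise product. Positive constants $c,C$ depend only on their subscripts and may change between occurrences. Throughout, $d\ge2$ and $r=\lceil k/2\rceil$, except where $r$ is chosen separately in Appendix~\ref{app:lower}.

\subsection{Calls, records, and slack}
A state $H$ has $N$ rows in $\R^d$. For $j=1,\dots,k$, the tail applies
\begin{equation}
 F_j(H)_i=o_{j,i}+aH_i+b\,\varphi\bigl(W_j(PH)_i\bigr).\label{eq:tail}
\end{equation}
Here $a,b\ge0$, the matrix $P$ is row-stochastic, $\|W_j\|\le L$, and $\varphi$ is $1$-Lipschitz and acts entrywise. The offsets $o_{j,i}$ may depend on the call and are common to both trajectories below. RTT's tanh diffusion has this form. The incumbent follows $H^{\rm r}_j=F_j(H^{\rm r}_{j-1})$. The executed pass inserts arbitrary steps:
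\[
 H_0=H_0^{\rm r}+v_0,\qquad H_j=F_j(H_{j-1})+v_j.
\]
An affine softmax head with $n_{\rm c}$ class vectors $u_c$ maps the two terminal states to $p^{\rm r}$ and $p^\pi$. The damage of row $i$ is $h_i=\max_c\log(p^{\rm r}_{ic}/p^\pi_{ic})$. RTT's contract is $h_i\le H_{\rm row}$ for all rows and $\sum_iw_ih_i\le H^+$, for given weights $w_i\ge0$.

Let $\Gamma=\max_{c,c'}\|u_c-u_{c'}\|$. The tube with global factors has radii
\begin{equation}
 \rho_{0,i}=\|v_{0,i}\|,\qquad
 \rho_{j,i}=a\rho_{j-1,i}+bL(P\rho_{j-1})_i+\|v_{j,i}\|.\label{eq:tube}
\end{equation}
By induction, $\xi_j=H_j^{\rm r}-H_j$ satisfies $\|\xi_{j,i}\|\le\rho_{j,i}$. Moreover,
\begin{equation}
 h_i=\max_c\Delta_{ic}-\log\sum_cp^\pi_{ic}e^{\Delta_{ic}},
 \qquad \Delta_{ic}=\langle u_c-u_1,\xi_{k,i}\rangle,\label{eq:damage}
\end{equation}
so $0\le h_i\le\Gamma\rho_{k,i}$. We call $\Gamma\rho_{k,i}$ the \emph{tube charge}. A \emph{certificate with slack $\eps$} is a vector $\hat h$ such that
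\begin{equation}
 h_i\le\hat h_i\le h_i+\eps\,\Gamma\rho_{k,i}\qquad\text{for every row }i.\label{eq:slack}
\end{equation}
The tube charge has slack one, and a second rollout has slack zero.

The \emph{record} of a call contains the architecture without its weights, the head, the offsets, the steps, all executed states, and all executed pre-activations $Z_{j,i}=W_j(PH_{j-1})_i$.

\subsection{The size of a checker}
A \emph{checker of size $S$} consists of two maps that share free random coins. The first turns the incumbent into an $S$-bit digest. The second turns the digest and the record into $\hat h$. Neither has a computational limit. The checker has slack $\eps$ on a class if, for every incumbent and call in that class, \eqref{eq:slack} holds with probability at least $0.9$ over the coins. A deterministic checker uses no coins.

This model covers stored norms, low-rank factors, quantized or pruned copies, and distilled proxy networks. It also covers a checker compiled into a randomized straight-line program. If that program has $s$ operations from a fixed finite set and $O(\log d)$-bit constants, its description is a digest of $O(s\log(s+Nkd))$ bits. Lower bounds on size are thus lower bounds on the operation count of such programs. The model excludes checkers that decide which weights to read after seeing the record.

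Our lower bounds hold in the simplest case of~\eqref{eq:tail}. A \emph{plain tail} has one row, two classes, and layers $H\mapsto\varphi(W_jH)$ with $L=1$. Its calls have a single step $v_0$, with $\|v_0\|\le1$.

\subsection{Sampling two layers at the cost of one}\label{sec:pair}
Pad $d$ to a power of two and put $\ell=2\log(8d^2)$. Let $R$ be the orthonormal Hadamard matrix with its columns multiplied by random signs. If $\|W\|\le1$, Hoeffding's inequality shows that all entries of $WR^\top$ and $RW$ have magnitude at most $\sqrt{\ell/d}$ with probability at least $1/2$. Preprocessing fixes such a matrix $R_W$ for each $W=W_j/L$ and for $W=I$.

Write $[M]_q$ for the matrix obtained by keeping each entry of $M$ independently with probability $q$ and dividing it by $q$. It is unbiased. For a flattened matrix $M$,
\begin{equation}
 \Var\langle u,[M]_qx\rangle\le\frac{\ell}{qd}\|u\|^2\|x\|^2.\label{eq:sparse}
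\end{equation}
Soft thresholding at $\tau$ is the map $\tilde y\mapsto\sgn(\tilde y)(|\tilde y|-\tau)_+$. If $|\tilde y-y|\le\tau$, its value lies between $0$ and $y$ and within $2\tau$ of $y$.

Let $A,B$ be preprocessed contractions and $D$ a diagonal contraction. We estimate $BDAx$, and may assume $\|x\|=1$ by scaling. Fix $\beta=2^{-J}\in[1/d,1]$. For $l=0,\dots,J$ put
\[
 p_l=2^{-l},\qquad q_l=\beta2^l,\qquad\sigma_l^2=\ell/(q_ld).
\]
Define successively finer approximations of $y=Ax$, with $y^{-1}=0$ and $y^J=y$. For $0\le l<J$, take the entrywise median of $2\lceil4\log(4d)\rceil+1$ independent copies of $[AR_A^\top]_{q_l}R_Ax$. Soft-threshold it at $2\sigma_l$ and clip to $[-1,1]$ to obtain $y^l$. Let $\Pi_l$ be diagonal with independent Bernoulli$(p_l)$ entries. Using fresh samples in each term, return
\begin{equation}
 \hat w=R_B^\top\sum_{l=0}^J[R_BB]_{q_l}\,p_l^{-1}\Pi_lD(y^l-y^{l-1}).\label{eq:pair}
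\end{equation}
Level $l$ visits a fraction $p_l$ of the middle units and a fraction $q_l$ of their incoming and outgoing weights. Only the visited coordinates are computed.

\begin{lemma}[Two-layer estimator]\label{lem:pair}
Put $\theta_0=110(J+1)\ell/\beta$. Then $\E\hat w=BDAx$ and $\Var\langle u,\hat w\rangle\le\theta_0\|u\|^2\|x\|^2/d$ for every $u$. The expected number of operations is $O(\beta d^2\log^2d)$, and the weights read are determined by the coins alone.
\end{lemma}

\subsection{Nonlinear correction and release}
The record determines the gates $D_{j,i}=\diag\varphi'(Z_{j,i})$. Define the linearized layer and its entrywise remainder by
\[
 (\Jc_jx)_i=ax_i+bD_{j,i}W_j(Px)_i,\qquad
 Q_j(y)=\varphi(Z_j+y)-\varphi(Z_j)-\varphi'(Z_j)\circ y.
\]
Then $\xi_0=-v_0$, and the deviation obeys the exact recursion
\begin{equation}
 \xi_j=\Phi_j(\xi_{j-1}),\qquad \Phi_j(x)=\Jc_jx+bQ_j(W_jPx)-v_j.\label{eq:deviation}
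\end{equation}
Suppose that $\varphi'$ is $\mu$-Lipschitz, and put $\kappa=\mu L\max_{j<k,\,i}(P\rho_j)_i$. The remainder is then quadratic near zero, so an entrywise estimate of its argument determines it in Euclidean norm. Algorithm~\ref{alg} uses this fact depth by depth. It estimates every linear product by applying~\eqref{eq:pair} to consecutive pairs of layers, as specified in Lemma~\ref{lem:linear}. Each median uses $O(\log(Nkdn_{\rm c}/\delta))$ independent runs.

\begin{algorithm}[t]
\caption{Sampled certification of one call.}\label{alg}
\begin{algorithmic}[1]
\Require record; flattened weights; rate $\beta$; failure probability $\delta$
\State $\eps_0\gets8(k+1)\sqrt{(1+\theta_0)^r/d}$ and $\eps_1\gets(1+4k\kappa)\eps_0$
\State If $\eps_1\ge1/4$, return the tube charges
\State $f_0\gets-v_0$
\For{$j=1,\dots,k$}
 \State Estimate each entry of $y_j=\sum_{s<j}W_jP\Jc_{j-1}\cdots\Jc_{s+1}f_s$ by a median
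 \State Soft-threshold row $i$ at $\tau_{j,i}=\eps_0L(P\rho_{j-1})_i$ to obtain $\hat y_j$
 \State $f_j\gets bQ_j(\hat y_j)-v_j$
\EndFor
\State For $x_k=\sum_{s\le k}\Jc_k\cdots\Jc_{s+1}f_s$, estimate each $\langle u_c-u_1,x_{k,i}\rangle$ by a median
\State Substitute these estimates for $\Delta_{ic}$ in~\eqref{eq:damage}, add $2\eps_1\Gamma\rho_{k,i}$, and return the result as $\hat h_i$
\end{algorithmic}
\end{algorithm}

The adapted output is released when $\hat h$ meets both budgets. Otherwise the call falls back to the incumbent, as in RTT.

\section{Analytical Guarantees and Matching Limits}\label{sec:theory}
We state what the sampled checker guarantees, show that its size is nearly optimal, and identify when the tube cannot be improved. Table~\ref{tab} gives the scope of each statement. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{table}[t]\centering\small
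\caption{Worst-case slack at fixed depth. Constants and logarithmic factors are suppressed in the first two rows.}\label{tab}
\begin{tabularx}{\linewidth}{XXll}\toprule
Tail & Checker & Slack & Theorem\\\midrule
smooth, of the form~\eqref{eq:tail} & randomized, sampling rate $\beta$ & at most $(1+\kappa)(d\beta^r)^{-1/2}$ & \ref{thm:upper}\\
plain tanh & best randomized, $S=\beta d^2$, $\beta\le c_k$ & $\min\{1,(d\beta^r)^{-1/2}\}$ & \ref{thm:frontier}\\
plain tanh & any deterministic, $S\le c_kd^2$ & at least $c_k$ & \ref{thm:barrier}(i)\\
plain ReLU, $k\ge2$ & any randomized, $S\le d^{2-\eta}$ & at least $c_\eta$ & \ref{thm:barrier}(ii)\\\bottomrule
\end{tabularx}
\end{table}

\subsection{Sampled certificates for smooth tails}
\begin{theorem}[Sampled certification]\label{thm:upper}
Let the tail have the form~\eqref{eq:tail}, with $\varphi'$ being $\mu$-Lipschitz. Let $1/d\le\beta\le1$ and $0<\delta<1/2$. For every call and all steps, Algorithm~\ref{alg} returns, with probability at least $1-\delta$, a certificate with slack
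\[
 Ck^2(1+\kappa)\,d^{-1/2}\Bigl(\frac{C\log^2d}{\beta}\Bigr)^{r/2}.
\]
After preprocessing, its expected number of real arithmetic operations and evaluations of elementary functions, $\varphi$ and $\varphi'$ is
\[
 O\Bigl(k^3\log\frac{Nkdn_{\rm c}}{\delta}\,\bigl[N\beta d^2\log^2d+(\operatorname{nnz}(P)+Nn_{\rm c})d\bigr]\Bigr).
\]
\end{theorem}

The served prediction therefore meets both budgets with probability at least $1-\delta$, with no assumption on labels or on the quality of the update. If the checker keeps all flattened weights and draws fresh coins after each pass, this holds even when the update depends on every earlier decision. If it draws its coins in advance, it needs to store only the sampled weights, and the guarantee holds for calls chosen independently of those coins. In either mode, the saving concerns the dense weight products. Graph transport is computed exactly.

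\subsection{The size--slack frontier}
Let $\eps_k^\star(d,S)$ be the infimum of the slacks of size-$S$ checkers on plain tanh tails of depth $k$ and width $d$.

\begin{theorem}[Frontier]\label{thm:frontier}
Fix $k\ge1$. For $d\ge C_k$ and $1\le S\le c_kd^2$,
\[
 \frac{c_k\,\mathcal E}{(\log d)^{r}}\ \le\ \eps_k^\star(d,S)\ \le\ C_k(\log d)^{3r}\mathcal E,
 \qquad\text{where}\quad
 \mathcal E=\min\Bigl\{1,\frac1{\sqrt d}\Bigl(\frac{d^2}{S}\Bigr)^{r/2}\Bigr\}.
\]
\end{theorem}

Within this range, a polynomially small slack $\eps$ costs $d^{2-1/r}\eps^{-2/r}$ bits, up to logarithmic factors. The power of $d$ is $1$ at depths one and two, $3/2$ at depths three and four, and $5/3$ at depths five and six. Earlier interventions are thus more expensive to certify even when every layer is nonexpansive.

The lower bound alternates $r$ hidden orthogonal matrices with a known mixing matrix. The step erases a feature, so the executed pass sends zero through every hidden matrix and the record reveals nothing about them. Informally, a digest of $\beta d^2$ bits then preserves only a fraction $\beta$ of the squared signal at each hidden matrix. Lemma~\ref{lem:leak} makes this precise for arbitrary digests, including those that encode the matrices jointly.

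\subsection{When the tube cannot be improved}
\begin{theorem}[Constant slack]\label{thm:barrier}
The following statements hold for all sufficiently large $d$.

\noindent(i) For every fixed $k\ge1$, a deterministic checker of size $S\le c_kd^2$ on plain tanh tails has slack at least $c_k$.

\noindent(ii) For every fixed $\eta>0$ and every $k\ge2$, a randomized checker of size $S\le d^{2-\eta}$ on plain ReLU tails has slack at least $c_\eta$.

\noindent(iii) For every fixed $k\ge5$, a randomized checker of size $S\le d^{2-1/r}/\log^2d$ on plain tanh tails has slack at least $c_k$.
\end{theorem}

Part (i) applies to any finite-precision refinement of the tube that uses linearly many stored numbers, such as the column norms and fixed-rank spectral factors in RTT's contracts. Part (ii) separates activations. At depth two, near-linear size gives vanishing slack for tanh, while size $d^{1.99}$ leaves constant slack for ReLU. At fixed depth the lower bounds also hold with tied weights. To see this, place $W_1,\dots,W_k$ on the block subdiagonal of one matrix of width $(k+1)d$ and use $\varphi(0)=0$.

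\section{Conclusion}
For smooth tails of fixed depth and bounded steps, a certificate can be tight without using the whole incumbent. For plain tanh tails, Theorem~\ref{thm:frontier} determines how much of the incumbent is needed, up to logarithmic factors. The saving requires a small probability of error, and for ReLU no fixed polynomial saving gives vanishing slack.

These results are asymptotic in the width and concern the worst case. The constants are not optimized, and we claim no speedup at the widths and depths of RTT's experiments. It remains open how much a checker can gain by reading weights adaptively, and what the frontier is when depth grows with width.

\appendix
\section{Proofs of the upper bounds}\label{app:upper}
We repeatedly use a consequence of Chebyshev's and Hoeffding's inequalities. Take an odd number $m$ of independent unbiased estimates, each with standard deviation at most $\sigma$. Their median is within $2\sigma$ of the target, except with probability $e^{-m/8}$.

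\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $\|x\|=\|u\|=1$. By~\eqref{eq:sparse}, the median defining $y_i^l$ is within $2\sigma_l$ of $y_i$, except with probability $1/(4d)$. On success, soft thresholding gives $|y_i^l-y_i|\le\min\{|y_i|,4\sigma_l\}$. On failure, clipping gives $|y_i^l-y_i|\le2$. Hence, for $0\le l\le J$,
\[
 \E(y_i^l-y_i)^2\le\min\{y_i^2,16\sigma_l^2\}+1/d.
\]
Write $g^l=y^l-y^{l-1}$. Since $\sigma_l^2\ge1/d$ and $\sigma_{l-1}^2=2\sigma_l^2$, we obtain
\[
 \E\|g^l\|^2\le8\quad(l\ge0),\qquad \E(g_i^l)^2\le102\,\sigma_l^2\quad(l\ge1).
\]
Condition on all the $y^l$. The terms of~\eqref{eq:pair} are independent with means $BDg^l$. These means sum to $BDAx$, which does not depend on the conditioning. Splitting the variance between $\Pi_l$ and the entry sampling, term $l$ contributes at most
\[
 (p_l^{-1}-1)\sum_i(B^\top u)_i^2(g_i^l)^2+\frac{\sigma_l^2}{p_l}\|g^l\|^2.
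\]
The first summand vanishes at $l=0$. The expectation is therefore at most $110\sigma_l^2/p_l=110\ell/(\beta d)$ at every level, which proves the variance bound.

Level $l$ visits $p_ld$ coordinates in expectation. Each needs $O(q_ld\log d)$ expected operations for $y_i^l$, $y_i^{l-1}$ and the sampled column. There are $O(\log d)$ levels, and the two Hadamard transforms cost $O(d\log d)$.
\end{proof}

Call a map $(\Jc x)_i=ax_i+bD_iW(Px)_i$ a \emph{layer operator} if $a,b\ge0$, the $D_i$ are diagonal contractions, and $W$ is one of the weight matrices. Its \emph{majorant} is $aI+bLP$. Both $\Jc_j$ and $x\mapsto W_jPx$ are layer operators.

\begin{lemma}[Linear tails]\label{lem:linear}
Suppose that $\|x_i\|\le\rho_i$ for all $i$. The image of $x$ under a product of at most $k$ layer operators has an unbiased estimator $\hat x$ with
\[
 \Var\langle u,\hat x_i\rangle\le(1+\theta_0)^r(\rho_i')^2\|u\|^2/d,
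\]
where $\rho'$ is the image of $\rho$ under the product of the majorants. Its expected cost is $O(k[N\beta d^2\log^2d+\operatorname{nnz}(P)d])$.
\end{lemma}
\begin{proof}
Say that a random state has type $(\rho,\theta)$ if $\|\E\hat x_i\|\le\rho_i$ and $\Var\langle u,\hat x_i\rangle\le\theta\rho_i^2/d$ for all rows $i$ and unit vectors $u$. Summing over a basis gives $\E\|\hat x_i\|^2\le(1+\theta)\rho_i^2$.

By the triangle inequality for standard deviations, a sum of states of types $(\rho,\theta)$ and $(\tilde\rho,\theta)$ has type $(\rho+\tilde\rho,\theta)$, whatever their dependence. For the same reason, $P\hat x$ has type $(P\rho,\theta)$. Deterministic row-wise contractions preserve the type. By the law of total variance, applying Lemma~\ref{lem:pair} to each row with new coins gives type $(\rho,\theta')$, where $1+\theta'=(1+\theta)(1+\theta_0)$.

The weights act within rows and commute with $P$. Two layer operators therefore compose as
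\[
 \Jc'\Jc x=a'ax+a'bD[W(Px)]+b'aD'[W'(Px)]+b'bD'P[W'DW(Px)].
\]
Each bracket is one row-wise application of Lemma~\ref{lem:pair}, after dividing the weights by $L$ and inserting identities where needed. A pair of operators, or one leftover operator, thus transforms the radii by the majorants and multiplies $1+\theta$ by $1+\theta_0$. Start from type $(\rho,0)$ and repeat at most $r$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Rounding $d$ and $\beta$ to powers of two changes only constants. We prove that the slack is at most $4\eps_1$, which gives the stated bound. This is clear if $\eps_1\ge1/4$. Otherwise put $\gamma=2\kappa\eps_0$, so that $k\gamma<1/8$ and $(1+\gamma)^k\le1+2k\gamma\le2$.

Define $x_0=f_0$ and $x_j=\Jc_jx_{j-1}+f_j$. These states are never computed, but $y_j=W_jPx_{j-1}$. We show by induction that, as long as all medians succeed,
\begin{equation}
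 \|f_{j,i}\|\le4\rho_{j,i},\qquad
 \|x_{j,i}-\xi_{j,i}\|\le\bigl((1+\gamma)^j-1\bigr)\rho_{j,i}.\label{eq:invariant}
\end{equation}
Both hold for $j=0$. Assume them below depth $j$ and condition on the past. By~\eqref{eq:tube}, $(aI+bLP)^{j-1-s}\rho_s\le\rho_{j-1}$ entrywise. Apply Lemma~\ref{lem:linear} to the $j$ summands of $y_j$. Each entry of row $i$ is then estimated with standard deviation at most
\[
 4j\sqrt{(1+\theta_0)^r/d}\;L(P\rho_{j-1})_i\le\tau_{j,i}/2.
\]
If the medians succeed, each entry of $\hat y_{j,i}$ lies between zero and the corresponding entry of $y_{j,i}$, and within $2\tau_{j,i}$ of the latter.

Entrywise, $|Q_j(y)|\le2|y|$ and $|Q_j'(y)|\le\mu|y|$. The induction hypothesis gives $\|y_{j,i}\|\le(1+\gamma)^{j-1}L(P\rho_{j-1})_i$. Consequently $\|f_{j,i}\|\le2b\|y_{j,i}\|+\|v_{j,i}\|\le4\rho_{j,i}$, and
\[
 b\|Q_j(\hat y_j)_i-Q_j(y_j)_i\|\le2\mu\tau_{j,i}\,b\|y_{j,i}\|\le\gamma(1+\gamma)^{j-1}\rho_{j,i}.
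\]
Now $x_j-\xi_j=\Phi_j(x_{j-1})-\Phi_j(\xi_{j-1})+b[Q_j(\hat y_j)-Q_j(y_j)]$. Since $\varphi$ is $1$-Lipschitz, row $i$ of the first difference has norm at most $((1+\gamma)^{j-1}-1)\rho_{j,i}$. Adding the two bounds proves~\eqref{eq:invariant}.

The same variance calculation, with $k+1$ summands, shows that the final medians are accurate to $\eps_0\Gamma\rho_{k,i}$. With~\eqref{eq:invariant}, each $\Delta_{ic}$ is estimated within $(\eps_0+2k\gamma)\Gamma\rho_{k,i}=\eps_1\Gamma\rho_{k,i}$. Formula~\eqref{eq:damage} is $2$-Lipschitz in the supremum norm, so~\eqref{eq:slack} holds with slack $4\eps_1$.

A union bound over the $N(kd+n_{\rm c})$ medians gives the probability. Each repetition estimates $O(k^2)$ products, which gives the cost.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:frontier}]
For plain tanh tails, $\kappa\le1$. Shrink each $W_j$ by the factor $1-d^{-2}$ and round its entries to multiples of $d^{-3}$. The result is a contraction within $2d^{-2}$ of $W_j$. Using these matrices in~\eqref{eq:deviation}, with the recorded $Z_j$, changes $\xi_k$ by at most $2kd^{-2}\|v_0\|$. The preceding proof applies to this modified recursion. Enlarging the final margin covers the change and adds $O(kd^{-2})$ to the slack.

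Each flattened weight now takes $O(\log d)$ bits. Set $\delta=1/20$, and let the digest hold the signs defining the matrices $R_W$ and the weights selected by the coins. By Markov's inequality, this fits in $C_k\beta d^2\log^4d$ bits except with probability $1/20$. Choose $\beta=S/(C_kd^2\log^4d)$. If $\beta\ge1/d$, Theorem~\ref{thm:upper} gives slack $C_k(\log d)^{3r}d^{-1/2}(d^2/S)^{r/2}$. If $\beta<1/d$, or if $\mathcal E=1$, the claimed bound is at least one for a suitable $C_k$, and the tube attains it.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
\subsection{From certificates to sketches}
An \emph{$(S,\eps)$-sketch} for a family of functions $f_M$ is an $S$-bit message computed from $M$ and shared coins. For each $M$ and $z$, a decoder holding the message, the coins and $z$ must estimate $f_M(z)$ within $\eps$ with probability at least $0.9$. For contractions $M_1,\dots,M_{k'}\in\R^{n\times n}$ and sign vectors $z_0,\dots,z_{k'}$, the \emph{chain of length $k'$} is
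\[
 f_M(z)=\frac1n\,z_{k'}^\top M_{k'}\diag(z_{k'-1})M_{k'-1}\cdots\diag(z_1)M_1z_0\in[-1,1].
\]

\begin{lemma}[Embedding]\label{lem:embed}
Let $d\ge(2k+5)n$ and $0<\eps\le1$. A checker of size $S$ and slack $\eps$ on plain tanh tails of depth $k$ gives an $(S,C_k\eps)$-sketch for chains of any length $k'\le k$. The sketch is deterministic if the checker is.
\end{lemma}
\begin{proof}
Append identity matrices and all-ones vectors so that $k'=k$. Let $\sigma,\varsigma$ range over $\{\pm1\}$. The state has signal units $Y(i,\sigma,\varsigma)$ for $i\le n$, storage units $G(l,i,\varsigma)$ for $l\le k$, and one unit $E$. All other units are zero. Put $x_{j,i}=-\frac12\sum_{\sigma,\varsigma}\varsigma Y_j(i,\sigma,\varsigma)$, which is a linear readout of norm one. The layers are
\[
 Y_j(i,\sigma,\varsigma)=\tanh\frac{(M_jx_{j-1})_i+\sigma G_{j-1}(j,i,\varsigma)}5,\qquad
 G_j=\tanh\frac{G_{j-1}}5,\qquad E_j=\tanh\frac{E_{j-1}}5.
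\]
Each weight matrix has norm at most $(2+\sqrt2+1)/5<1$ and depends only on $M$.

Let $\gamma=\eps/2$. The incumbent starts from
\[
 Y_0(i,\sigma,\varsigma)=-\frac{\varsigma\gamma z_{0,i}}{2\sqrt n},\qquad
 G_0(l,i,\varsigma)=\one\{z_{l,i}=\varsigma\},\qquad E_0=\gamma.
\]
The step sets $Y_0$ and $E_0$ to zero and has norm $\sqrt2\gamma$. Since tanh is odd, the executed pass has $x_j=0$ at every depth. Its record depends only on $z$, so the decoder can construct it.

On both trajectories $G_j=\omega_jG_0$, where $\omega_0=1$ and $\omega_j=\tanh(\omega_{j-1}/5)$. At the executed pre-activations of layer $j$, the derivative of tanh is $1-\omega_j^2$ on the signal units with $\varsigma=z_{j,i}$ and is $1$ on the others. The incumbent has $x_0=\gamma z_0/\sqrt n$. Taylor's theorem and $\|y\circ y\|\le\|y\|^2$ give
\[
 x_j=\tfrac15\omega_j^2\diag(z_j)M_jx_{j-1}+O(\|x_{j-1}\|^2)
\]
in Euclidean norm. Let the gap between the two logits be $(\langle\one,x_k\rangle/\sqrt n+E_k)/\gamma$. The tube charge is $2$ and the executed gap is $0$. The incumbent's gap is
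\[
 \Delta=5^{-k}\bigl(1+\Omega f_M(z)\bigr)+O_k(\gamma),\qquad \Omega=\prod_{j=1}^k\omega_j^2\in(0,1),
\]
and $|\Delta|\le2$. The damage is $\log(2/(1+e^{-|\Delta|}))$, whose derivative in $|\Delta|$ is bounded below on $[0,2]$. A certificate therefore determines $|\Delta|$ within $O(\eps)$. Since $1+\Omega f_M(z)>0$, it determines $f_M(z)$ within $C_k\eps$.
\end{proof}

The case of one matrix follows from standard encoding arguments.

\begin{lemma}[One matrix]\label{lem:one}
Let $n$ be a large power of two and $1\le S\le cn^2$. An $(S,\eps)$-sketch for chains of length one has $\eps\ge c\min\{1,\sqrt{n/S}\}$. If it is deterministic, then $\eps\ge c$.
\end{lemma}
\begin{proof}
For an absolute constant $C_0$, the set $\mathcal X_q$ of $q\times q$ sign matrices of norm at most $C_0\sqrt q$ contains at least half of all sign matrices \citep{vershynin}. Let $q\ge2$ be the least power of two with $nq\ge4S$, so that $q\le n$. Let $B$ be block diagonal with $n/q$ independent uniform blocks from $\mathcal X_q$. Put $M=\mathsf HB\mathsf H^\top/(C_0\sqrt q)$, where $\mathsf H$ is the orthonormal Hadamard matrix.

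Taking $z_0,z_1$ among the columns of $\sqrt n\,\mathsf H$ makes $f_M(z)$ any chosen entry of $B/(C_0\sqrt q)$. If $\eps<1/(C_0\sqrt q)$, each of the $nq$ signs is recovered with probability $0.9$. By Fano's inequality, the entropy of $B$ given the message and coins is then at most $0.47nq$ bits. Its entropy is at least $nq-n/q\ge0.75nq$ bits. This forces $S>nq/4$, a contradiction.

For the deterministic claim, a greedy packing finds $2^{c'n^2}$ matrices in $\mathcal X_n$ that differ pairwise in at least $n^2/4$ entries. If $c<c'$, two of them, scaled by $1/(C_0\sqrt n)$, share a message. Their difference $V$ has $\|V\|_F^2\ge n^2$ and row norms at most $2\sqrt n$. For uniform $z_0$, Khintchine's inequality gives $\E\|Vz_0\|_1\ge\sum_i\|V_i\|/\sqrt2\ge n^{3/2}/\sqrt8$. For some $z_0$ and $z_1=\sgn(Vz_0)$, the two chain values thus differ by at least $1/(\sqrt8C_0)$.
\end{proof}

\subsection{What a message reveals about orthogonal matrices}
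In the rest of this appendix $r\ge2$ is a fixed integer and $n$ is large in terms of $r$. We use the following standard Gaussian facts \citep{odonnell,vershynin}. The vectors $g,g'$ are standard and jointly Gaussian.
\begin{enumerate}
\item[(G1)] If $F$ is $\Lambda$-Lipschitz, then $\E e^{\theta F(g)}\le e^{\theta\E F+\theta^2\Lambda^2/2}$. A $t\times t$ standard Gaussian matrix has expected norm at most $2\sqrt t$.
\item[(G2)] If the cross-covariance is $\varrho I$ with $0\le\varrho<1$, then $\E F(g)F(g')\le\|F\|_{1+\varrho}^2$.
\item[(G3)] If the cross-covariance has norm $\varrho$ and $F$ has no Hermite component below degree $t$, then $|\E F(g)F'(g')|\le\varrho^t\|F\|_2\|F'\|_2$ for any function $F'$. This is Mehler's formula in singular-vector coordinates.
\item[(G4)] The signs of two standard Gaussians with correlation $\varrho$ have correlation $\frac2\pi\arcsin\varrho$.
\end{enumerate}
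Let $G$ be an $n\times n$ standard Gaussian matrix with polar decomposition $G=X|G|$. Then $X$ is Haar orthogonal and independent of $|G|$, and
\begin{equation}
 \E[G\mid X]=\alpha X,\qquad\alpha^2\ge n/3.\label{eq:polar}
\end{equation}
Indeed, $\E|G|=\alpha I$ by invariance. H\"older's inequality gives $(\E\tr|G|^2)^3\le(\E\tr|G|)^2\,\E\tr|G|^4$, that is, $n^6\le(\alpha n)^2n^2(2n+1)$.

For an orthogonal matrix $M$, an \emph{$M$-pair} is $(s,s')=(\sgn g,\ \sgn(\frac12Mg+\frac{\sqrt3}2g'))$ with $g,g'$ independent. Both vectors are uniform on $\{\pm1\}^n$. For $A,B\subseteq[n]$, write $s_A=\prod_{i\in A}s_i$ and $K_M(B,A)=\E s'_Bs_A$. Then $K_M(B,A)=K_{M^\top}(A,B)$, and this value is zero if exactly one of the sets is empty. Bessel's inequality gives $\sum_BK_M(B,A)^2\le1$.

\begin{lemma}[A mixing matrix; cf.\ \citealp{tal}]\label{lem:mix}
Put $\ell_t=\log(en/t)$ and $\mathsf M(t)=(60\,t\ell_t/n)^t$. There is an orthogonal matrix $O$ such that $K_O(B,A)^2\le\mathsf M(t)$ whenever $\max\{|A|,|B|\}\ge t\ge1$.
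\end{lemma}
\begin{proof}
Let $O$ be Haar and $|A|=|B|=t$. By~\eqref{eq:polar}, Jensen's inequality and (G1), the submatrix $O_{BA}$ satisfies $\E e^{\theta\alpha\|O_{BA}\|}\le e^{2\theta\sqrt t+\theta^2/2}$ for $\theta\ge0$. Thus $\alpha\|O_{BA}\|>2\sqrt t+\sqrt{6t\ell_t}$ has probability at most $e^{-3t\ell_t}$. There are at most $e^{2t\ell_t}$ such submatrices, and $\sum_te^{-t\ell_t}<1$. So some $O$ has $\|O_{BA}\|^2\le60\,t\ell_t/n$ for all $t$ and all $|A|,|B|\le t$.

Now let $t'=\max\{|A|,|B|\}\ge t$. A product of $t'$ distinct Gaussian signs has no Hermite component below degree $t'$. By (G3) and $\|O_{BA}\|\le1$,
\[
 K_O(B,A)^2\le4^{-t'}\|O_{BA}\|^{2t}\le4^{-t'}(t'/t)^t\,\mathsf M(t)\le\mathsf M(t),
\]
where the last step uses $(t'/t)^t\le e^{t'}$.
\end{proof}

Call a law $\nu$ on $r$-tuples of orthogonal matrices \emph{$\beta$-bounded} if its density with respect to Haar measure is at most $e^{\beta n^2}$. The matrices may be dependent under $\nu$. We always assume $\beta\ge1/n$.

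\begin{lemma}[Leakage at every level]\label{lem:leak}
Let $\nu$ be $\beta$-bounded and $t_1,\dots,t_r\in[n]$. For each $m\le r$, prescribe one of the sets $A_m,B_m$ to have size $t_m$, and leave the other free. Summing over all such tuples,
\[
 \sum\Bigl(\E_\nu\prod_{m=1}^rK_{X_m}(B_m,A_m)\Bigr)^2\le\prod_{m=1}^r\mathsf L(t_m),
 \qquad\mathsf L(t)=\Bigl[C_r\Bigl(\frac{\beta n}t+\sqrt{\frac nt}\Bigr)\Bigr]^t.
\]
\end{lemma}
\begin{proof}
Transposing some of the matrices preserves $\beta$-boundedness, so assume that $|B_m|=t_m$ for all $m$. Call the sum $\Sigma$.

\emph{Reduction to two samples.} For a standard Gaussian scalar $g'$, let $\psi(x)=\E\sgn(\frac12x+\frac{\sqrt3}2g')$. Then $|\psi|\le1$, $|\psi'|\le\frac12$, and $K_X(B,A)=\E_g\,\psi(Xg)_B(\sgn g)_A$. Take independent standard vectors $g_1,\dots,g_r$. For fixed $(B_m)$, Bessel's inequality bounds the sum over $(A_m)$ by
\[
 \E_g\Bigl(\E_\nu\prod_m\psi(X_mg_m)_{B_m}\Bigr)^2.
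\]
These quantities are nonnegative. Weight them by $\prod_m\theta_m^{|B_m|}$, with $\theta_m\in(0,1]$, and sum over sets of all sizes. With $X,X'$ independent of law $\nu$, this gives
\[
 \Sigma\prod_m\theta_m^{t_m}\le\E_{X,X'}\prod_m\E_g\prod_{i=1}^n\bigl(1+\theta_m\psi(X_mg)_i\psi(X'_mg)_i\bigr)
 \le\E_{X,X'}\prod_m\E_g\,e^{\theta_m\langle\psi(X_mg),\psi(X'_mg)\rangle}.
\]
The inner product is $\sqrt n$-Lipschitz in $g$. Let $o_i$ be the inner product of the $i$th rows of $X_m$ and $X'_m$, and put $U_m=\sum_io_i$ and $V_m=\sum_io_i^2$. By (G4), the mean over $g$ is $\sum_i\frac2\pi\arcsin(o_i/4)\le U_m/(2\pi)+V_m$. So (G1) yields
\begin{equation}
 \Sigma\prod_m\theta_m^{t_m}\le\E_{X,X'}\prod_m\exp\Bigl(\frac{\theta_mU_m}{2\pi}+\theta_mV_m+\frac{\theta_m^2n}2\Bigr).\label{eq:replica}
\end{equation}

\emph{The linear overlap.} Fix $m$ and $0\le\vartheta\le n/12$. Let $F\le e^{\beta n^2}$ be the density of $X_m$ under $\nu$, viewed as a function of a Gaussian matrix through its polar factor. Choose $\varrho\in[0,1)$ with $\varrho\alpha^2/(1-\varrho^2)=\vartheta$, so that $\varrho\le3\vartheta/n\le1/4$. Let $\mathcal L$ be the density of a $\varrho$-correlated pair of Gaussian matrices relative to an independent pair $G,G'$:
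\[
 \log\mathcal L=\frac{2\varrho\langle G,G'\rangle-\varrho^2(\|G\|_F^2+\|G'\|_F^2)}{2(1-\varrho^2)}-\frac{n^2}2\log(1-\varrho^2).
\]
By~\eqref{eq:polar}, the conditional mean of $\log\mathcal L$ given the two polar factors is at least $\vartheta U_m-2\varrho^2n^2$. Conditional Jensen, (G2), and $\E F^{1+\varrho}\le e^{\varrho\beta n^2}$ give
\[
 e^{-2\varrho^2n^2}\,\E_{X,X'}e^{\vartheta U_m}\le\E\bigl[F(G)F(G')\mathcal L\bigr]\le\|F\|_{1+\varrho}^2\le e^{2\varrho\beta n^2}.
\]
Hence $\E_{X,X'}e^{\vartheta U_m}\le\exp(6\vartheta\beta n+18\vartheta^2)$.

\emph{The quadratic overlap.} For independent Haar matrices, $V_m$ is the squared norm of the diagonal of a Haar matrix. By~\eqref{eq:polar} and Jensen's inequality, $\E_{\rm Haar}e^{nV_m/12}\le\E e^{\sum_iG_{ii}^2/4}=2^{n/2}$. Changing measure and using $12\vartheta/n\le1$,
\[
 \E_{X,X'}e^{\vartheta V_m}\le\bigl(e^{2\beta n^2}2^{n/2}\bigr)^{12\vartheta/n}\le e^{30\vartheta\beta n}.
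\]

\emph{Conclusion.} Apply H\"older's inequality to the $2r$ random factors in~\eqref{eq:replica}. It needs only $\vartheta\le2r\le n/12$, and gives
\[
 \Sigma\le\prod_m\theta_m^{-t_m}\exp\bigl(C_r(\theta_m\beta n+\theta_m^2n)\bigr).
\]
Take $\theta_m=(\beta n/t_m+\sqrt{n/t_m})^{-1}$. Then $\theta_m\le1$, and both $\theta_m\beta n$ and $\theta_m^2n$ are at most $t_m$.
\end{proof}

\begin{lemma}[Summing the levels]\label{lem:sum}
Let $\iota_2=1/\log n$ and $\iota_r=1$ for $r\ge3$. Let $\nu$ be $\beta$-bounded, and suppose that
\begin{equation}
 0<\lambda^4\le c_r\min\{\iota_r,\ (\beta n^{1/r}\log n)^{-1}\}.\label{eq:lambda}
\end{equation}
For nonempty sets $A_m,B_m$, put $t_m=\min\{|A_m|,|B_m|\}$, and let $m_*$ be the first index minimizing $t_m$. Summing over all tuples of nonempty sets,
\[
 \sum\lambda^{2\sum_m(|A_m|+|B_m|)}\Bigl(\E_\nu\prod_mK_{X_m}(B_m,A_m)\Bigr)^2\prod_{m\ne m_*}\mathsf M(t_m)\le1.
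\]
\end{lemma}
\begin{proof}
Group the tuples by the sizes of their sets, and apply Lemma~\ref{lem:leak} to each group with the smaller sets prescribed. We may assume $\lambda^2\le1/2$. The weights of all size pairs with minimum $t$ then add up to at most $4\lambda^{4t}$. With $t_*=\min_mt_m$, the sum is at most
\[
 \sum_{t_1,\dots,t_r\in[n]}\frac1{\mathsf M(t_*)}\prod_m4\lambda^{4t_m}\mathsf L(t_m)\mathsf M(t_m).
\]
Write $x=t/n$. For small enough $c_r$,
\[
 \lambda^{4t}\mathsf L(t)\mathsf M(t)=\bigl[60C_r\lambda^4(\beta+\sqrt x)\log(e/x)\bigr]^t\le\Bigl(\frac{x^{1/r}}{5e}\Bigr)^t.
\]
For the term containing $\beta$, this uses~\eqref{eq:lambda} and $x\ge1/n$. For the other term, it uses $\sqrt x\log(e/x)\le Cx^{1/3}$ if $r\ge3$, and the factor $\iota_2$ if $r=2$.

Finally, $\mathsf M(t_*)\ge(t_*/n)^{t_*}$ and $(t_m/n)^{t_m}\le(t_m/n)^{t_*}\le e^{t_m}(t_*/n)^{t_*}$. Each term is therefore at most $\prod_m4\cdot5^{-t_m}$, and these add up to at most one.
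\end{proof}

\subsection{Planted calls}
\begin{lemma}[From indistinguishability to sketch error]\label{lem:test}
Let $X$ be a Haar $r$-tuple, let $f_X:\{\pm1\}^q\to[-1,1]$ with $q\le(2r+1)n$, and let $\mathbb P_X$ be laws on $\{\pm1\}^q$. Put $\beta=C_r(S\log n+n)/n^2$. Assume the following.

\noindent(a) The planted mean satisfies $\E_X\E_{z\sim\mathbb P_X}f_X(z)\ge\sigma_\star$.

\noindent(b) For every $X$ and uniform $z$, $\E f_X(z)^2\le1/n$.

\noindent(c) For every $\beta$-bounded $\nu$, the density of $\E_\nu\mathbb P_X$ relative to the uniform law has squared $L^2$ norm at most $2$.

\noindent Then every $(S,\eps)$-sketch for $f$ satisfies $\sigma_\star\le3\eps+8/\sqrt n$.
\end{lemma}
\begin{proof}
Take the median of $O(\log n)$ independent sketches and clip it to $[-1,1]$. The resulting estimate $\hat f$ fails with probability at most $1/n$. So $\|\hat f-f\|_2\le\eps+2/\sqrt n$ under any input law independent of the coins. Pad the message to length $S'\ge q$, with $S'=O_r(S\log n+n)$.

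Compare the planted experiment $\mathbb P$ with the experiment $\mathbb U$ in which $z$ is uniform and independent of $X$. Fix the coins. The message has the same law in both experiments. A message of probability at least $2^{-2S'}$ leaves a $\beta$-bounded posterior, to which (c) applies. The remaining messages have total probability at most $2^{-S'}$, and any density on $\{\pm1\}^q$ has squared norm at most $2^q$. The likelihood ratio of the decoder's view therefore has second moment at most $3$ under $\mathbb U$. By Cauchy--Schwarz, (a) and (b),
\[
 \sigma_\star-\eps-2/\sqrt n\le\E_{\mathbb P}\hat f\le\sqrt3\,\|\hat f\|_{L^2(\mathbb U)}\le\sqrt3\,(\eps+3/\sqrt n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:frontier} and of Theorem~\ref{thm:barrier}(i) and (iii)]
Let $n$ be the largest power of two with $(2k+5)n\le d$. Consider a checker of size $S\le c_kd^2$ and slack $\eps\in(0,1]$. Lemmas~\ref{lem:embed} and~\ref{lem:one} prove Theorem~\ref{thm:barrier}(i) and the case $k\le2$ of Theorem~\ref{thm:frontier}. For every $k$ they also give
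\begin{equation}
 \eps\ge c_k/\sqrt n.\label{eq:base}
\end{equation}

Now let $r=\lceil k/2\rceil\ge2$. Use the chain of length $k'=2r-1$ with $M_{2m-1}=X_m$ and $M_{2m}=O$. Take $\beta$ from Lemma~\ref{lem:test}, and choose $\lambda>0$ with equality in~\eqref{eq:lambda}. To sample $\mathbb P_X$, draw independent $M_j$-pairs $(s_j,s'_j)$, and independent noise vectors $\zeta_j$ whose entries are independent signs of mean $\lambda$. With $s'_0=s_{k'+1}=\one$, set
\[
 z_j=s'_j\circ s_{j+1}\circ\zeta_j,\qquad j=0,\dots,k'.
\]
We check the three conditions of Lemma~\ref{lem:test}. Expand the chain over index paths:
\[
 f_M(z)=\frac1n\sum_{i_0,\dots,i_{k'}}\ \prod_{j=1}^{k'}M_j(i_j,i_{j-1})\prod_{j=0}^{k'}z_{j,i_j}.
\]
By orthogonality, the squares of the matrix products in this sum add up to $n$. Parseval's identity gives (b). By (G4) and $x\cdot\frac2\pi\arcsin(x/2)\ge x^2/\pi$, condition (a) holds with $\sigma_\star=\lambda^{2r}\pi^{-k'}$.

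For (c), index a character by the set $A_m$ on $z_{2m-2}$ and the set $B_m$ on $z_{2m-1}$. Its mean under $\E_\nu\mathbb P_X$ is
\[
 \lambda^{\sum_m(|A_m|+|B_m|)}\ \E_\nu\prod_{m\le r}K_{X_m}(B_m,A_m)\ \prod_{m<r}K_O(A_{m+1},B_m).
\]
This is one if all sets are empty, and zero if some but not all are empty. In the remaining case, use Lemma~\ref{lem:mix} to bound $K_O(A_{m+1},B_m)^2$ by $\mathsf M(t_m)$ for $m<m_*$ and by $\mathsf M(t_{m+1})$ for $m\ge m_*$. Parseval's identity and Lemma~\ref{lem:sum} give (c).

Lemmas~\ref{lem:embed} and~\ref{lem:test}, together with~\eqref{eq:base}, yield $\eps\ge c_k\lambda^{2r}$. Substitute the values of $\lambda$ and $\beta$. The term $n$ in the numerator of $\beta$ contributes $o(1)$ to $\beta n^{1/r}\log n$, so
\[
 \eps\ge c_k\min\Bigl\{\iota_r^{r/2},\ \frac1{\sqrt n}\Bigl(\frac{n^2}{S\log^2n}\Bigr)^{r/2}\Bigr\}.
\]
This proves the lower bound in Theorem~\ref{thm:frontier}. For $k\ge5$ we have $\iota_r=1$, which gives Theorem~\ref{thm:barrier}(iii).
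\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}(ii)]
Identity layers preserve nonnegative states and add no information to the record, so it suffices to treat $k=2$. Fix an even integer $r\ge4$ with $1/r<\eta$. We place $r$ hidden matrices in parallel and let the second activation multiply their signals. Let $\lambda^4=c_r$, the constant in~\eqref{eq:lambda}, and put $\omega=\lambda^2/\pi^2$. The network below has width $O_r(n)$, so we may take $n=\Theta_r(d)$. Since $S\le d^{2-\eta}$, condition~\eqref{eq:lambda} holds for large $d$ with the $\beta$ of Lemma~\ref{lem:test}.

\emph{The hard function.} The query consists of sign vectors $z_0^m,z_1^m$ for $m\le r$, and one more sign vector $z^*$. Put $w^m=O\diag(z_1^m)X_mz_0^m$, so that $\|w^m\|^2=n$, and define
\[
 f_X(z)=\frac1n\sum_{i=1}^nz_i^*\prod_{m=1}^r\sin(\omega w_i^m).
\]
Averaging over $z^*$ gives condition (b) of Lemma~\ref{lem:test}. For the planted law, draw independently for each $m$ an $X_m$-pair $(s_m,s'_m)$, an $O$-pair $(\bar s_m,\bar s'_m)$, and noise vectors $\zeta_m,\zeta'_m$ with entries of mean $\lambda$. Set
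\[
 z_0^m=s_m\circ\zeta_m,\qquad z_1^m=s'_m\circ\bar s_m\circ\zeta'_m,\qquad z^*=\bar s'_1\circ\cdots\circ\bar s'_r.
\]
The path expansion gives $\E\langle\bar s'_m,w^m\rangle/n\ge\lambda^2/\pi^2=\omega$. Let $\phi_i=\E[\bar s'_{m,i}\sin(\omega w_i^m)]$, where the expectation includes the Haar matrix $X_m$. Since $|\sin x-x|\le x^2/2$, the average of the $\phi_i$ is at least $\omega^2/2$. The branches are independent and identically distributed, and $r$ is even. So (a) holds:
\[
 \E f_X(z)=\frac1n\sum_i\phi_i^r\ge(\omega^2/2)^r=:\sigma_\star.
\]
For (c), index a character by $A_m$ on $z_0^m$, $B_m$ on $z_1^m$, and $T$ on $z^*$. Its mean is
\[
 \lambda^{\sum_m(|A_m|+|B_m|)}\ \E_\nu\prod_mK_{X_m}(B_m,A_m)\ \prod_mK_O(T,B_m).
\]
Again this vanishes unless the sets are all empty or all nonempty. In the latter case, apply Lemma~\ref{lem:mix} for $m\ne m_*$ and Bessel's inequality for $m=m_*$. This gives $\sum_T\prod_mK_O(T,B_m)^2\le\prod_{m\ne m_*}\mathsf M(t_m)$, and Lemma~\ref{lem:sum} yields (c).

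\emph{Approximation by ReLU units.} For $\varsigma\in\{\pm1\}^r$ put
\[
 y_{i,\varsigma}=\omega\sum_m\varsigma_mw_i^m+\frac\pi2(1-z_i^*).
\]
By the product-to-sum formula, $f_X(z)$ is the average over $(i,\varsigma)$ of $(-1)^{r/2}\varsigma_1\cdots\varsigma_r\cos y_{i,\varsigma}$. The mean square of the $y_{i,\varsigma}$ is at most $C_r$ for every input. Replace the cosine by a continuous, compactly supported, piecewise linear function with values in $[-1,1]$ that approximates it closely on a long interval. By Chebyshev's inequality, this function can be chosen, depending only on $r$, so that the resulting average $\tilde f$ satisfies $|\tilde f-f|\le\sigma_\star/12$ on every input. The function is a linear combination of $O_r(1)$ shifts of ReLU.

\emph{The network.} The incumbent's initial state holds the vectors $z_0^m$, $g^m=\sqrt n\,z_1^m$, $\one-z^*$, and two copies of $\one\in\R^n$. The step erases all the $z_0^m$ and the second copy of $\one$. For any $x$ with $\|x\|_\infty\le\sqrt n$,
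\[
 z_1^m\circ x=\relu(x+g^m)-\relu(x-g^m)-\relu(g^m)+\relu(-g^m).
\]
The first layer computes these four blocks with $x=X_mz_0^m$, and copies $\one-z^*$ and both copies of $\one$. Every shifted $y_{i,\varsigma}$ is linear in that layer, with the first copy of $\one$ supplying the shift. The second layer applies ReLU to these values and passes on the second copy of $\one$. The logit gap is $\tilde f$ plus twice the average of that copy.

Both weight matrices have norm $O_r(1)$, the head has norm $O_r(n^{-1/2})$, and the step has norm $\sqrt{(r+1)n}$. The tube charge is thus $O_r(1)$. By positive homogeneity, we can rescale the weights, the initial state and the step to obtain a plain tail, and compensate in the head. This changes neither the logits nor the tube charge.

On the executed pass $x=0$ and $w^m=0$. The record is therefore independent of $X$, and the executed gap is a known number $\tilde f_0\in[-1,1]$. The incumbent's gap is $\tilde f+2\in[1,3]$, so the damage is
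\[
 \log(1+e^{-\tilde f_0})-\log(1+e^{-\tilde f-2}).
\]
Its derivative in $\tilde f$ is bounded below. A checker with slack $\eps$ thus gives an $(S,C_r\eps+\sigma_\star/12)$-sketch for $f$. Lemma~\ref{lem:test} yields $\sigma_\star\le3C_r\eps+\sigma_\star/4+8/\sqrt n$. Hence $\eps\ge c_\eta$ for large $d$.
\end{proof}
\end{document}
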